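# Taxing Subnetworks in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Wardrop routing when only a prescribed set of edges may be taxed and the goal is an equilibrium of small total latency. We assume that the vertices lie in a metric of doubling dimension $D$, that free-flow travel times are at least the metric distances, and that equilibrium travel costs are always at most $K$ times these distances. For fixed $K$ and $D$ and polynomial latency functions of fixed degree, we give a deterministic quasi-polynomial time approximation scheme. It allows any number of commodities and any set of taxable edges. For fixed accuracy it runs in time $\exp((\log n)^{O(D)})$ on inputs of length $n$. This form of the running time is optimal under the Exponential Time Hypothesis. For $K=18$ and every sufficiently large fixed $D$, a certain constant accuracy requires time $\exp((\log n)^{\Omega(D)})$, even with one commodity and linear latency functions.

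## 1 Introduction

Selfish drivers ignore the delay they cause to others, so their equilibrium need not minimize total travel time. In Wardrop's model [22] this loss disappears if every road is charged its marginal external cost [5]. An actual authority can charge only some roads, and a tax then diverts traffic to roads whose congestion remains unpriced. Choosing such *second-best* taxes is a non-convex problem.

Hoefer, Olbrich, and Skopalik [15] proved it NP-hard for two commodities and linear latency functions, and solved it for parallel links with linear latency functions. This leaves open whether near-optimal taxes can be computed for a network that resembles a road map, with many origins, many destinations and many taxable roads. For an arbitrary taxable set in such a network, we know of no earlier guarantee below the price of anarchy. That guarantee is $4/3$ for linear functions [20], and it is achieved by imposing no taxes.

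We answer the question under two geometric assumptions (Definition 2). The vertices lie in a metric of doubling dimension $D$, for example a map. Moreover, travel takes at least the metric distance, and at equilibrium it costs at most $K$ times that distance. The upper bound holds, for instance, if there is a slow but free and uncongested alternative such as walking. Latency functions are polynomials of degree at most $p$ with non-negative coefficients, and $n$ is the input length.

- Taxes within a factor $1+\varepsilon$ of optimal can be computed in time $\exp((2^DKp\,\varepsilon^{-1}\log n)^{O(D)})$ (Theorem 10). The algorithm can also choose where to tax. It comes within $1+\varepsilon$ of the best taxes on $b$ edges while taxing at most $(1+\varepsilon)b$ edges (Corollary 11).
- Under the Exponential Time Hypothesis (ETH), time $\exp((\log n)^{\Omega(D)})$ is necessary for $K=18$, large fixed $D$ and a small constant $\varepsilon$. Hence there is no polynomial-time approximation scheme. If either $K$ or $D$ is unrestricted, this accuracy is NP-hard to achieve. Both statements hold for one commodity and linear latency functions (Theorem 5).

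These results concern asymptotic complexity, and the algorithm is not a practical one. We leave open whether polynomial time suffices in the Euclidean plane.

The lower bound in Sect. 3 starts from an effect observed in [15]: the cost ceases to be convex in the tax when a non-taxable link comes into use. We use such links to encode a cut problem. In low dimension one copy of the encoding affects only a tiny share of the cost. We therefore repeat it at many scales and show that the contributions add up.

The algorithm in Sect. 4 must certify that no user has a much cheaper path. The usual partition into regions with a few portals fails here, because a cheap path may cross a boundary very often. We let the regions overlap. In the approximate equilibrium that we construct, a road in an overlap carries no flow, but each region containing it treats it as a possible deviation. A small discount on all taxes then ensures that every exact equilibrium is nearly as good.

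**Related Work.** Harks et al. [14] continue the analysis of parallel links and test heuristics for general networks. Bonifaci et al. [8] introduce caps on the taxes. Jelinek et al. [16] treat heterogeneous users, for whom they prove NP-hardness with one commodity. The related minimum tollbooth and network improvement problems admit exact or near-exact algorithms on series-parallel networks [4, 7]. Fotakis et al. [12] approximate the best subnetwork in quasi-polynomial time when there are few, short paths.

We build on several known techniques. Dynamic programming over portals is due to Arora [1] and, in doubling metrics, to Talwar [21]. Overlapping regions go back to Baker [2]. Our decomposition is a multi-embedding in the spirit of Bartal and Mendel [3]. It combines overlapping balls as in Filtser and Le [11] with balanced ball separators as in Har-Peled and Mendel [13]. Penalizing the equilibrium gap is standard in bilevel optimization [19], and discounting payments to repair approximate incentives is familiar from contract design [10]. Cheng and Jiang [9] compare the costs of approximate and exact equilibria without taxes. The recursion in our lower bound follows the pattern of Laakso's space [18].

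## 2 Preliminaries

An *instance* consists of a loopless directed multigraph $G=(V,E)$, commodities $i\in[k]$ with terminals $s_i\ne t_i$ and demands $d_i>0$, and a set $T\subseteq E$ of taxable edges. Each latency function $\ell_e$ is a polynomial of degree at most $p$ with non-negative coefficients, where $p\ge1$. Functions of degree at most one are called linear. All data are rational, and $n$ is the encoding length.

A tax vector $\tau\ge0$ is *admissible* if it vanishes outside $T$ and respects any given caps on individual edges. The problem of [15] has no caps. The *latency cost* of a feasible flow $f$ is $C(f)=\sum_e\ell_e(f_e)f_e$. The *cost* of edge $e$ to a user is $\ell_e(f_e)+\tau_e$.

**Definition 1.** A feasible flow is an *equilibrium* for $\tau$ if every commodity uses only cheapest paths. Let OPT be the infimum of $C(f)$ over the equilibria of all admissible tax vectors. Admissible taxes are *$(1+\varepsilon)$-optimal* if each of their equilibria has latency cost at most $(1+\varepsilon)\mathrm{OPT}$.

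Let $\Phi_e(x)=\int_0^x\ell_e$ and $\Psi_e(x)=x\ell_e(x)-\Phi_e(x)\ge0$. Their sums over all edges satisfy $C=\Phi+\Psi$. Put $\Phi_\tau(f)=\Phi(f)+\tau\cdot f$. We use the following classical facts.

**Lemma 1 ([5]).** *A feasible flow $g$ is an equilibrium for $\tau$ if and only if it minimizes $\Phi_\tau$. Equivalently, $\sum_e(\ell_e(g_e)+\tau_e)(f_e-g_e)\ge0$ for all feasible $f$. For one commodity in a strongly connected network, this holds if and only if there is a function $\pi:V\to\mathbb R$ such that every edge $(v,v')$ costs at least $\pi(v')-\pi(v)$, with equality on used edges.*

A metric has *doubling dimension* at most $D$ if every ball can be covered by $2^D$ balls of half the radius.

**Definition 2.** Let $K,D\ge1$ be integers. An instance is *$(K,D)$-metric* if it is given with a metric $\rho$ on $V$ of doubling dimension at most $D$ such that

(a) $\ell_e(0)\ge\rho(u,v)$ for every edge $e=(u,v)$, and

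(b) at every equilibrium of every admissible tax vector, there is a $u$–$v$ path of cost at most $K\rho(u,v)$ for all $u,v\in V$.

A *fallback edge* is a non-taxable edge $(u,v)$ of constant latency $K\rho(u,v)$. Condition (b) holds if all fallback edges are present. It also holds with $K=K_1+K_2$ if $\rho$ is the free-flow distance of a connected symmetric network, no equilibrium slows an edge by a factor above $K_1$, and taxes are capped at $K_2\ell_e(0)$.

ETH asserts that 3-SAT cannot be solved in time subexponential in the number of variables. We write $x^+=\max\{x,0\}$. Further notation is local to its section.

## 3 Hardness for Single-Commodity Networks

Berman and Karpinski [6] proved that MAX CUT in 3-regular graphs is NP-hard to approximate within some constant factor. Let $F$ be a 3-regular graph on $\nu$ vertices. For an orientation of $F$, let $\sigma_a$ be the indegree minus the outdegree of vertex $a$. Let $S$ be the maximum of $\frac1\nu\sum_a\sigma_a^2$ over all orientations.

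Sources and sinks have $\sigma_a^2=9$, and all other vertices have $\sigma_a^2=1$. A vertex set can consist of sources and sinks exactly when it induces a bipartite graph. The least number of vertices whose removal makes $F$ bipartite equals the least number of uncut edges of a cut. Indeed, we can remove one end of each uncut edge. Conversely, we can reinsert removed vertices one by one, each on a side where it has at most one neighbor. Thus
$$S=8\,\mathrm{maxcut}(F)/\nu-3,$$
and approximating $S$ within a small additive constant is NP-hard.

Fix a small constant $\alpha\le1/9$ with $1/\alpha$ integral, and an integer $\Delta\ge1$. Let $q$ be the least even integer with $q^\Delta\ge\nu$, and set
$$R=q/\alpha^2,\qquad M=4R,\qquad \eta=\alpha/R,\qquad m=\alpha^4M/\eta=4q^2/\alpha .$$
In Lemmas 2–4 the constants in $O(\cdot)$ are independent of $\alpha$, $\Delta$ and $F$.

### 3.1 The Base Graph

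The graph $B$ has vertices $(h,a)$ with *height* $h\in\{0,\dots,M\}$ and $a\in V(F)$. It has *straight* edges from $(h,a)$ to $(h+1,a)$. Within the height ranges $[0,R]$ and $[3R,4R]$ we identify all vertices of equal height, and the resulting parallel edges. So $B$ consists of two *stems* joined by $\nu$ *lanes*.

Properly color the edges of $F$ with colors $c\in\{-2,\dots,2\}$, and put $h_c=2R+cq$. For each edge $\{a,b\}$ of color $c$, add the *cross* edges from $(h_c,a)$ to $(h_c+1,b)$ and from $(h_c,b)$ to $(h_c+1,a)$.

Each edge has a *width* $\omega_e$. Stem edges have width $1$ and cross edges have width $\eta/\nu$. A lane edge has width $(1-\eta)/\nu$ if a cross edge leaves its tail, and $1/\nu$ otherwise. The widths form a unit flow, and the cross edges have total width $3\eta$.

For a function $\varphi$ on $V(B)$ that vanishes at heights $0$ and $M$, let $t_e$ be its increase along $e$. Define
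$$J_B(\varphi)=\sum_{e\text{ cross}}\omega_et_e^+-\sum_e\omega_et_e^2 .$$
Let $\theta(h)=(1-|h-2R|/R)^+$, and let $\varphi^*(h,a)=\frac\alpha4\sigma^*_a\theta(h)$, where $\sigma^*$ attains $S$.

**Lemma 2.** *Every $\varphi$ satisfies $J_B(\varphi)\le\eta\alpha(S/8+O(\alpha))$, and $J_B(\varphi^*)\ge\eta\alpha(S/8-O(\alpha))$. For $\varphi^*$ we also have $|t_e|\le2\alpha$ on all edges and $\sum_e\omega_et_e^2=O(\eta\alpha)$.*

*Proof.* Let $E_a$ be the sum of $t_e^2$ over lane $a$, and let $\psi_a=\varphi(2R,a)-\frac12(\varphi(R,a)+\varphi(3R,a))$. By Cauchy–Schwarz, $|\psi_a|\le\sqrt{RE_a/2}$. The ends of a cross edge from lane $a$ to lane $b$ have heights within $3q$ of $2R$. Hence
$$|t_e-(\psi_b-\psi_a)|\le\sqrt{3qE_a}+\sqrt{3qE_b}.$$
Orient each edge of $F$ toward its larger $\psi$-value, so that $\sum_{\{a,b\}}|\psi_a-\psi_b|=\sum_a\sigma_a\psi_a$. Then
$$\nu J_B(\varphi)\le\sum_a\Big[\eta\big(|\sigma_a|\sqrt{R/2}+6\sqrt{3q}\big)\sqrt{E_a}-(1-\eta)E_a\Big]\le\eta^2R\sum_a\big(\sigma_a^2/8+O(\alpha)\big).$$
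The last step maximizes over $E_a$ and uses $q=\alpha^2R$. Since $\eta R=\alpha$, the upper bound follows.

For $\varphi^*$, stem edges have $t_e=0$ and the edges of lane $a$ have $|t_e|=\eta|\sigma_a^*|/4$. Together they contribute at most $\eta\alpha S/8$ to $\sum_e\omega_et_e^2$. A cross edge from lane $a$ to lane $b$ has $|t_e|\le2\alpha$ and $t_e=\frac\alpha4(\sigma^*_b-\sigma^*_a)\pm O(\alpha^3)$. So the cross edges contribute $O(\eta\alpha^2)$ to this sum. Those that follow the optimal orientation contribute at least $\eta\alpha S/4-O(\eta\alpha^3)$ to $\sum\omega_et_e^+$. □

### 3.2 Repetition at Many Scales

Start with one straight edge $(s,t)$ of length $1$ and width $1$, with $s$ at height $0$ and $t$ at height $1$. In each of $m$ rounds, replace every straight edge by a copy of $B$. If the replaced edge has length $l$ and width $w$, the new edges have length $l/M$ and widths $w\omega_e$. Heights are scaled accordingly. Cross edges are never replaced. Call the final graph $B_m$.

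The *mass* $\mu_e=l_ew_e$ of an edge is its length times its width. At every stage the widths form a unit flow and the masses sum to $1$. The cross edges of $B_m$ have total mass at most $3\eta m/M=3\alpha^4$.

Let $\pi$ be any function on $V(B_m)$. For an edge $e=(v,v')$ of any stage, define $u_e$ by $\pi(v')-\pi(v)=(6+u_e)l_e$. Write $u_0$ for the value of the initial edge. Summing over the edges of $B_m$, put
$$U=\sum_e\mu_eu_e^2,\qquad J(\pi)=\sum_{e\text{ cross}}\mu_eu_e^+-U .$$

A copy $Q$ of $B$ inherits the values $\mu_Q$ and $u_Q$ of the edge it replaces. The numbers $t_e=u_e-u_Q$ on its edges are the increments of a function $\varphi_Q$ that vanishes at both ends of $Q$. As the widths form a flow, $\sum_{e\in Q}\omega_et_e=0$. Expanding the squares round by round gives
$$U=u_0^2+\sum_Q\frac{\mu_Q}M\sum_{e\in Q}\omega_et_e^2.\tag{1}$$
It also shows that the copies of any one round satisfy $\sum_Q\mu_Qu_Q^2\le U$, and hence $\sum_Q\mu_Q|u_Q|\le\sqrt U$. Since $|u_e^+-t_e^+|\le|u_Q|$, we obtain
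$$\Big|J(\pi)+u_0^2-\sum_Q\frac{\mu_Q}MJ_B(\varphi_Q)\Big|\le3\alpha^4\sqrt U.\tag{2}$$

Next we define the metric, using maximum norms throughout. For each color $c$, choose an injection $\kappa_c:V(F)\to\{1,\dots,q\}^\Delta$ that puts the ends of each edge of color $c$ at distance $1$. This is possible because $q$ is even. Let $\chi_c$ be the piecewise linear function with breakpoints $0,R,h_{-2},\dots,h_2,3R,M$ that equals $1$ at $h_c$ and $0$ at the other breakpoints. Put
$$y_a(h)=(\chi_c(h)\kappa_c(a))_c\in\mathbb R^{5\Delta}.$$
This function of $h$ is 1-Lipschitz. Since $\theta/2\le\max_c\chi_c\le2\theta$, we have
$$\theta(h)/2\le\|y_a(h)-y_b(h)\|\le2q\,\theta(h)\qquad(a\ne b).\tag{3}$$
Extend $y_a$ and $\theta$ with period $M$.

A sequence $\mathbf a\in V(F)^m$ defines a *track*, the $s$–$t$ path that takes lane $a_j$ in each copy of round $j$ it visits. Every vertex lies on a track and can be written as $(h,\mathbf a)$. Put
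$$\theta_j(h)=M^{-j}\theta(M^jh),\qquad y^j(h,\mathbf a)=M^{-j}y_{a_j}(M^jh).$$
By induction on the rounds, two tracks meet at height $h$ exactly when they agree in all entries $j$ with $\theta_j(h)>0$. So by (3), the following is a well-defined metric on vertices $v,v'$ of heights $h,h'$:
$$\delta(v,v')=\max\Big\{|h-h'|,\ \max_j\|y^j(v)-y^j(v')\|\Big\}.$$
Along a track, $\delta$ equals the height difference.

**Lemma 3.** *The metric $\delta$ has doubling dimension $O(\Delta)$, and the ends of each edge $e$ of $B_m$ are at distance at most $2l_e$. If $v\ne v'$ have the same height $h$, and $i$ is the first index with $y^i(v)\ne y^i(v')$, then $\sum_{j\ge i}\theta_j(h)\le6\delta(v,v')$.*

*Proof.* Straight edges lie on tracks. A cross edge of round $j$ can be traced by changing lanes at equal height and then following a track. Both steps have distance $M^{-j}=l_e$.

Fix a height $h$. The number $R\theta_i(h)$ is the distance from $h$ to the zero set of $\theta_i$, whose boundary points are multiples of $M^{-i}$. If $\theta_j(h)>0$, then $h$ is at distance more than $RM^{-j}$ from all multiples of $M^{1-j}$. Therefore
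$$i<j,\quad\theta_i(h)>0,\quad\theta_j(h)>0\qquad\Longrightarrow\qquad\theta_i(h)\ge M^{-j}\ge\theta_j(h).\tag{4}$$
This gives $\sum_{j\ge i}\theta_j(h)\le3\theta_i(h)$ whenever $\theta_i(h)>0$. Together with (3), it proves the last claim.

Now take a set of vertices of height $h$ with diameter at most $r$. By (3), $y^j$ is constant on this set if $\theta_j(h)>2r$, and it varies by at most $r/16$ if $\theta_j(h)\le r/(32q)$. By (4) and $M\ge64q$, at most two indices $j$ remain. They account for at most $10\Delta$ real coordinates. So the set splits into $16^{10\Delta}$ parts of diameter at most $r/16$.

Finally, take a ball of radius $r$. Choose at most 17 of its heights such that all its heights are within $r/8$ of a chosen one. Move each vertex along a track to the nearest chosen height. The images at one height have diameter at most $3r$, and we split them as above. The preimage of each part has diameter at most $3r/16+r/4<r/2$. □

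### 3.3 The Reduction

Let $\gamma=\alpha^{-6}$. We route a demand of $4\gamma$ from $s$ to $t$. Each edge of $B_m$, of length $l$ and width $w$, is replaced by the following parallel links:

1. a taxable link with latency $l(1+x/(\gamma w))$;
2. a non-taxable link with latency $l(3+x/w)$;
3. for cross edges only, a non-taxable link with latency $l(6+3x/w)$.

Put $\rho=\delta/2$ and add all fallback edges, with latency $18\rho=9\delta$. By Lemma 3 the instance is $(18,O(\Delta))$-metric.

**Lemma 4.** $\mathrm{OPT}=20\gamma-9-\alpha^5S/8\pm O(\alpha^6)$.

*Proof.* For a link from height $h$ to height $h'$ with flow $x$, call $(9(h'-h)-\ell(x))x$ its *gain*. The gains of a feasible flow $f$ sum to $36\gamma-C(f)$. Fallback edges have non-positive gain. If the three links of $e$ carry $\gamma w_ez_1$, $w_ez_2$ and $w_ez_3$, their total gain is
$$\mu_e\big[\gamma z_1(8-z_1)+z_2(6-z_2)+3z_3(1-z_3)\big].\tag{5}$$
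For straight edges we set $z_3=0$.

*Lower bound.* Take an equilibrium for any admissible taxes, with $\pi$ as in Lemma 1. The fallback edges imply $|u_e|\le24$. The non-taxable links satisfy $z_2=(3+u_e)^+$ and, on cross edges, $z_3=u_e^+/3$.

If $u_e\ge-3$, the bracket in (5) is at most $16\gamma+9-u_e^2$, plus $u_e^+$ on a cross edge. If $u_e<-3$, then $z_2=z_3=0$, and $z_1\le2$ because taxes are non-negative. The bracket is then at most $12\gamma\le16\gamma-u_e^2$. Summing over all edges gives
$$C(f)\ge20\gamma-9-J(\pi).$$
This suffices if $J(\pi)\le0$. Otherwise $U\le\sum_{\text{cross}}\mu_eu_e^+\le\sqrt{3\alpha^4U}$, so $U\le3\alpha^4$. Now (2), Lemma 2 and $\sum_Q\mu_Q/M\le\alpha^4/\eta$ give $J(\pi)\le\alpha^5S/8+O(\alpha^6)$.

*Upper bound.* Set $\pi(s)=0$ and $\pi(t)=6$. Extend $\pi$ round by round, taking $\varphi_Q=\varphi^*$ if $|u_Q|\le1/2$ and $\varphi_Q=0$ otherwise. Then all edges have $|u_e|\le1$. By (1) and Lemma 2, $U=O(\alpha^5)$. In each round, the copies with $|u_Q|>1/2$ have mass at most $4U$, so those using $\varphi^*$ have mass $1-O(\alpha^4)$. Hence (2) gives
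$$J(\pi)\ge\alpha^5S/8-O(\alpha^6).$$
Moreover, $u_e^2\le2t_e^2+2u_Q^2$ gives $\sum_{\text{cross}}\mu_eu_e^2\le24\alpha^6+6\alpha^4U=O(\alpha^6)$.

We check that no fallback edge is a shortcut. We have
$$\pi(h,\mathbf a)=6h+\frac\alpha4\sum_j\xi_j\,\sigma^*_{a_j}\theta_j(h),$$
where $\xi_j\in\{0,1\}$ indicates whether the relevant copy of round $j$ uses $\varphi^*$. For two vertices of equal height, the terms before the index $i$ of Lemma 3 agree. Their $\pi$-values therefore differ by at most $9\alpha\le1$ times their distance. For general $v,v'$, move $v$ along a track to the height of $v'$. This changes $\pi$ by at most $7\delta(v,v')$ and leaves a distance of at most $2\delta(v,v')$. Hence $|\pi(v)-\pi(v')|\le9\delta(v,v')$.

Define a flow by $z_2=3+u_e$, by $z_3=u_e^+/3$ on cross edges, and by $z_1=4-(z_2+z_3)/\gamma$. The links of $e$ together carry $4\gamma w_e$, so the flow is feasible. The non-taxable links of $e$ have latency $(6+u_e)l_e$. The taxable link has latency at most $5l_e$, and a non-negative tax raises its cost to $(6+u_e)l_e$. By Lemma 1 the flow is an equilibrium.

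Since $z_2+z_3\le5$, the first term of the bracket in (5) is at least $16\gamma-25/\gamma$. Therefore
$$C(f)\le20\gamma-9-J(\pi)+25/\gamma+\sum_{\text{cross}}\mu_eu_e^2,$$
which proves the upper bound. □

**Theorem 5.** *There are constants $\varepsilon_0,c,D_0>0$ such that the following hold for single-commodity instances with linear latency functions and uncapped taxes.*

*(i) Assume ETH and fix $D\ge D_0$. No algorithm computes $(1+\varepsilon_0)$-optimal taxes for $(18,D)$-metric instances in time $\exp(O((\log n)^{cD}))$. In particular, none does so in polynomial time.*

*(ii) Computing $(1+\varepsilon_0)$-optimal taxes is NP-hard for $(18,O(\log n))$-metric instances and for $(n^{O(1)},2)$-metric instances.*

*Proof.* All links other than fallback edges have strictly increasing latency. So all minimizers of $\Phi_\tau$ agree on these links, and hence also in their total latency on fallback edges. Given taxes, the latency cost at equilibrium is thus unique. It can be computed in polynomial time by convex quadratic programming [17].

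Put $\varepsilon_0=\alpha^{12}$. By Lemma 4, $(1+\varepsilon_0)$-optimal taxes determine $S$ up to $O(\alpha)$. Fix $\alpha$ so small that this is NP-hard. Under ETH, there is then a constant $c_1>0$ such that it cannot be done in time $\exp(O(\nu^{c_1}))$.

The instance has length $(\nu M)^{O(m)}$ and can be constructed in this time. Its dimension is at most $c_2\Delta$ for a constant $c_2$. For (i), take $\Delta=\lfloor D/c_2\rfloor$, $c=c_1/(6c_2)$ and $D_0=\max\{c_2,1/c\}$. Then $\log n=O(q^2\log\nu)=O(\nu^{3/\Delta})$, so $(\log n)^{cD}=O(\nu^{c_1})$.

For (ii), take $\Delta=\lceil\log_2\nu\rceil$. Then $q=2$, the number $m$ is constant, and the reduction is polynomial. All free-flow latencies now lie between two positive constants. We may therefore also replace $\rho$ by the metric of equally spaced points on a sufficiently short segment. This metric has dimension at most $2$, and Definition 2 holds with $K=O(|V|)$. □

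## 4 Multi-Commodity Networks with Polynomial Latency Functions

Fix a $(K,D)$-metric instance and a rational $0<\varepsilon\le1$. Add all fallback edges. By Definition 2(b), every original equilibrium remains an equilibrium. So OPT does not increase, and taxes that are $(1+\varepsilon)$-optimal for the new instance are $(1+\varepsilon)$-optimal for the original one.

Write $\rho_e$ and $\rho_i$ for the distance between the ends of edge $e$ and of commodity $i$. For a path $P$, let $\rho(P)=\sum_{e\in P}\rho_e$. Every feasible flow has latency cost at least $\Lambda=\sum_id_i\rho_i$. We set
$$A=128p/\varepsilon^2,\qquad H=\lceil2^{4D+1}\ln(|E|+k)\rceil,\qquad 1/\beta=\lceil c_3AK^2(H+p)/\varepsilon\rceil,$$
where $c_3$ is a sufficiently large absolute constant.

### 4.1 Approximate Equilibria

The *gap* of a feasible flow $f$ under taxes $\tau$ is $\Gamma(f,\tau)=\Phi_\tau(f)-\min\Phi_\tau$. The next lemma shows that it suffices to minimize $C+A\Gamma$.

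**Lemma 6.** *For every feasible flow $f$ and every equilibrium $g$ for $(1-2/A)\tau$,*
$$C(g)\le(1+\varepsilon/2)C(f)+A\,\Gamma(f,\tau).$$

*Proof.* Put $\eta=2/A$ and $a=\varepsilon/(8p)$. Let
$$B_e=\Phi_e(f_e)-\Phi_e(g_e)-\ell_e(g_e)(f_e-g_e)\ge0,$$
and let $B=\sum_eB_e$. By Lemma 1,
$$B\le\Phi(f)-\Phi(g)+(1-\eta)\tau\cdot(f-g)\le\Gamma+\eta(\Phi(f)-\Phi(g)).$$
Thus $\Phi(g)\le\Phi(f)+\Gamma/\eta$ and $B\le\Gamma+\eta C(f)$.

For an edge $e$ with $x=f_e$ and $y=g_e$, we have $\Psi_e(y)-\Psi_e(x)=B_e+x(\ell_e(y)-\ell_e(x))$. We also have
$$B_e\ge ax\big(\ell_e(y)-\ell_e((1+a)x)\big).$$
This is trivial for $y\le(1+a)x$, and otherwise follows from $B_e=\int_x^y(\ell_e(y)-\ell_e(z))\,dz$. Since $\ell_e((1+a)x)\le(1+a)^p\ell_e(x)\le(1+\varepsilon/4)\ell_e(x)$, we get
$$\Psi(g)\le\Psi(f)+2B/a+\varepsilon C(f)/4.$$
Add the bounds on $\Phi(g)$ and $\Psi(g)$, and use $2\eta/a=\varepsilon/4$ and $2/a\le1/\eta=A/2$. □

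### 4.2 Overlapping Decompositions

The edges and the commodities are called *items*. Commodity $i$ has tail $t_i$ and head $s_i$. We place each item at its pair (tail, head) in $V\times V$, equipped with the maximum metric.

A *decomposition* is a rooted binary tree in which each node $x$ holds a set $I_x$ of items and a set $Q_x\subseteq V$ of *portals*. The root holds all items. Every node inherits the portals of its parent and adds new ones. A node with one item is a leaf, and its new portals are the ends of that item.

At any other node, let $\nu=\lceil|I_x|/2^{4D+1}\rceil$. Take a smallest closed ball in $V\times V$ that contains at least $\nu$ items of $I_x$. Let $c=(c',c'')$ be its center and $r$ its radius. All ties are broken by a fixed rule.

- If $r=0$, the *inner* child holds $\nu$ items placed at $c$, and the *outer* child holds the rest. The new portals are $c'$ and $c''$.
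- If $r>0$, choose a *shift* $j\in\{0,\dots,1/\beta-1\}$. The inner child holds the items within distance $(1+(j+1)\beta)r$ of $c$. The outer child holds those at distance more than $(1+j\beta)r$. The new portals are a maximal $\beta^2r$-separated set among the vertices within $2r$ of $c'$ or $c''$.

If $r>0$, the ball of radius $2r$ around $c$ is covered by $2^{4D}$ balls of radius $r/2$. Each contains fewer than $\nu$ items, so it contains at most $|I_x|/2$ items. In both cases, each child therefore holds between $1$ and $(1-2^{-4D-1})|I_x|$ items. The depth is at most $H$, and the doubling property gives $|Q_x|\le H\beta^{-O(D)}=\beta^{-O(D)}$.

Let $n_e$ and $n_i$ be the numbers of leaves holding edge $e$ and commodity $i$. An item is *single* if only one leaf holds it. The item of a leaf is single exactly when no ancestor gave it to both children.

**Lemma 7.** *(a) If the shifts are independent and uniform, each item is held by at most $1+2\beta H$ leaves in expectation.*

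*(b) Fix any decomposition and a single commodity with leaf $x_0=x_{q+1}$. Let $P$ be a simple path of this commodity with edges $e_1,\dots,e_q$ and vertices $v_0,\dots,v_q$. Then there are leaves $x_1,\dots,x_q$ holding $e_1,\dots,e_q$, and vertices $g_0,\dots,g_q$, such that $g_j$ is a portal of every node on the tree path from $x_j$ to $x_{j+1}$, and*
$$\sum_j\rho(v_j,g_j)\le6\beta H\rho(P).$$

*Proof.* At each node, at most one shift gives an item to both children. Its expected number of leaves is thus at most $(1+\beta)^H\le1+2\beta H$.

For (b), let $i$ be the commodity and consider the sequence $(i,e_1,\dots,e_q,i)$. The head of each entry is the tail of the next. The length of the sequence, meaning the sum of the tail-to-head distances, is at most $3\rho(P)$. We pass the sequence down the tree, cutting it into segments.

Consider a segment at a node. Call an entry *forced* if only one child holds it, and send it to that child. Every other entry follows the nearest forced entry before it, or the first forced entry if none precedes it. If no entry is forced, the whole segment goes to the inner child.

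Suppose $r>0$. Each cut lies between two successive forced entries that go to different children. These entries are more than $\beta r$ apart in $V\times V$. So the part of the segment from one to the other, both included, has length more than $\beta r$. Each entry belongs to at most two such parts. A segment of length $L$ thus receives at most $2L/(\beta r)$ cuts.

The vertex $v_j$ at a cut is an end of an item of the inner child. It therefore has a new portal $g_j$ within distance $\beta^2r$, and the cuts contribute at most $2\beta L$ in total. If $r=0$, we can take $g_j=v_j$.

Each of the $H$ levels thus contributes at most $6\beta\rho(P)$. The portal $g_j$ is chosen at the lowest common ancestor of $x_j$ and $x_{j+1}$, and all descendants inherit it. Both occurrences of $i$ reach $x_0$, because $i$ is single. □

In the situation of (b), orient the tree toward $x_0$. A *run* of an oriented tree edge $xy$ is a maximal interval $[j,j']\subseteq[1,q]$ such that $x_j,\dots,x_{j'}$ lie on the side of $x$. Its *ends* $g_{j-1}$ and $g_{j'}$ belong to $Q_x\cap Q_y$. The edge leaving $x_j$ has the one run $[j,j]$, and the edge entering $x_0$ has the one run $[1,q]$. At a non-leaf node, the outgoing runs are obtained by concatenating the incoming runs, using each exactly once.

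### 4.3 Labelings

We describe flows by matrices $X\in\mathbb R^{V\times V}$. A positive entry $X(a,b)$ offers transport from $a$ to $b$, and a negative entry requests it. Write $\mathbf 1_{ab}$ for a unit matrix, $\mathbf 1_e=\mathbf 1_{ab}$ for $e=(a,b)$, and $\|X\|=\sum_{a,b}|X(a,b)|\rho(a,b)$. Define
$$W(X)=\max_\lambda\Big(-\sum_{a,b}X(a,b)\lambda(a,b)\Big).$$
Here $\lambda$ ranges over all functions with $0\le\lambda\le K\rho$ that satisfy the directed triangle inequality.

The function $W$ is non-negative, subadditive, positively homogeneous and non-increasing, and it is computable by linear programming. It satisfies $W(X)\le K\|X\|$ and
$$W(\mathbf 1_{ab}-\mathbf 1_{a'b'})\le K\rho(a,a')+K\rho(b,b').\tag{6}$$

Let $\ell_{\max}=\max_e\ell_e(1)$. Because of the fallback edges, $\ell_{\max}\ge K\rho(a,b)$ for all $a,b$. Put $z_0=\min\{1,\beta\Lambda/(2^H|V|^2\ell_{\max})\}$. Let $Z$ consist of $0$ and the numbers $z_0(1+\beta)^j$ with $j\ge0$, up to $2|V|\sum_id_i$.

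**Definition 3.** A *labeling* of a decomposition assigns:

- to each leaf $x$ holding an edge $e$, a load $z_x\in Z$ and a tax $\tau_x\le K\rho_e$ that is admissible for $e$ and a multiple of $\beta\rho_e$;
- to each pair of adjacent nodes $x,y$, matrices $X_{xy}=-X_{yx}$ with entries in $\pm Z$, supported on $(Q_x\cap Q_y)^2$.

At a leaf holding edge $e$, write $w_x=\ell_e(z_x)+\tau_x$. Let $Y_x=z_x\mathbf 1_e$ at the leaf of a single edge $e$, and $Y_x=-d_i\mathbf 1_{s_it_i}$ at every leaf of commodity $i$. At all other nodes let $Y_x=0$. The *deficit* of node $x$ is
$$W_x=W\Big(Y_x+\sum_yX_{yx}\Big).$$

A labeling also determines distance estimates $\lambda_{xy}$ on $(Q_x\cap Q_y)^2$ for adjacent nodes $x,y$. Form a graph on $Q_x$ with the following arcs:

- all pairs $(a,b)$, with length $K\rho(a,b)$;
- the edge held by $x$, with length $w_x$, if $x$ is an edge leaf;
- for every neighbor $y'\ne y$, the pairs $(a,b)$ in $Q_x\cap Q_{y'}$, with length $\lambda_{y'x}(a,b)$.

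Then $\lambda_{xy}(a,b)$ is the distance from $a$ to $b$ in this graph, rounded down to an integer power of $1+\beta$ if $a\ne b$. This recursion is acyclic and has depth at most $2H$. Hence $(1+\beta)^{-2H}\rho\le\lambda_{xy}\le K\rho$.

For a single commodity $i$, let $L_i$ be the $s_i$–$t_i$ distance in the graph formed at its leaf, with no neighbor omitted. The *value* of the labeling is
$$\mathrm{val}=\sum_{x\text{ edge leaf}}\big(\ell_e(z_x)+Aw_x\big)z_x+(1+A)\sum_xW_x-A\sum_{i\text{ single}}d_iL_i,\tag{7}$$
where $e$ denotes the edge held by $x$. The next two lemmas compare this value with $C+A\Gamma$.

**Lemma 8.** *Given a labeling of any decomposition, let $\tau_e$ be the largest $\tau_x$ over the leaves holding $e$. Then some feasible flow $f$ satisfies*
$$C(f)+A\,\Gamma(f,\tau)\le\mathrm{val}+12AK^2\beta H\Lambda.$$

*Proof.* Let $z_e$ be the largest $z_x$ over the leaves holding $e$, and put $w_e=\ell_e(z_e)+\tau_e$. Then $w_e\ge w_x$ for each such leaf.

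*The flow.* Give capacity $z'_e=z_e$ to single edges and $z'_e=0$ to the others. Allow the capacity of a fallback edge to be exceeded at price $K\rho_e$ per unit. By linear programming duality, the least price of a feasible flow $f$ is the maximum of
$$\sum_id_i\,\mathrm{dist}_y(s_i,t_i)-\sum_ez'_ey_e$$
over edge lengths $y\ge0$ with $y_e\le K\rho_e$ on fallback edges. Taking $\lambda=\mathrm{dist}_y$ bounds this by $W(\sum_xY_x)$. The matrices $X_{xy}$ cancel in pairs, so $W(\sum_xY_x)\le\sum_xW_x$. With sums over edge leaves and over all nodes, respectively, we obtain
$$C(f)\le\sum\ell_e(z_x)z_x+\sum W_x,\qquad\Phi_\tau(f)+\Psi(z)\le\sum w_xz_x+\sum W_x.\tag{8}$$
For the second inequality, a single edge contributes at most $\Phi_e(z_e)+\tau_ez_e+\Psi_e(z_e)=w_ez_e$, apart from excess flow. Any other edge contributes $\Psi_e(z_e)$, which is at most $w_xz_x$ for the leaf attaining $z_e$.

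*The gap.* Convexity gives $\Phi_e(g_e)\ge\ell_e(z_e)g_e-\Psi_e(z_e)$ for every flow $g$. Hence
$$\min\Phi_\tau\ge\sum_id_i\,\mathrm{dist}_w(s_i,t_i)-\Psi(z).\tag{9}$$
Let $P$ be a shortest path for a single commodity $i$ under the lengths $w_e$. Then $\rho(P)\le w(P)\le K\rho_i$. Apply Lemma 7(b) to $P$. By induction toward $x_0$, every run $[j,j']$ of a tree edge $xy$ satisfies
$$\lambda_{xy}(g_{j-1},g_{j'})\le\sum_{l=j}^{j'}\big(K\rho(g_{l-1},v_{l-1})+w_{e_l}+K\rho(v_l,g_l)\big).$$
Therefore
$$L_i\le w(P)+2K\sum_j\rho(v_j,g_j)\le\mathrm{dist}_w(s_i,t_i)+12K^2\beta H\rho_i.$$
The other commodities have non-negative distances. Combining this with (8) and (9) proves the lemma. □

**Lemma 9.** *Let $f^*$ be an equilibrium for admissible taxes $\tau^*$, and let $C^*=C(f^*)$. For a decomposition, put*
$$\Xi=\sum_e(n_e-1)\ell_e(f_e^*)f_e^*+\sum_i(n_i-1)d_i\rho_i.$$
*The decomposition has a labeling that taxes only edges taxed by $\tau^*$ and satisfies*
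$$\mathrm{val}\le C^*+O(AK)\big(\beta(H+p)C^*+\Xi\big).$$

*Proof.* We may assume $\tau^*_e\le K\rho_e$. An edge with a larger tax is unused, and at tax $K\rho_e$ it still costs more than the parallel fallback edge. Put $w_e^*=\ell_e(f_e^*)+\tau_e^*$. Used edges satisfy $w_e^*\le K\rho_e\le K\ell_e(f^*_e)$, so
$$B^*:=\sum_ew_e^*f_e^*=\sum_id_i\,\mathrm{dist}_{w^*}(s_i,t_i)\le KC^*.$$

*Loads and taxes.* At every leaf holding $e$, round $f_e^*$ up to $Z$ and round $\tau_e^*$ down to a multiple of $\beta\rho_e$. The leaf contributes at most
$$(1+\beta)^{p+1}\big(\ell_e(f_e^*)+Aw_e^*\big)f_e^*+O(A\ell_{\max}z_0)$$
to the first sum in (7). There are at most $2^H$ leaves. So this sum is at most $C^*+AB^*+O(AK)(\beta pC^*+\Xi)$.

*Distances.* We have $w_x\ge(1-\beta)w_e^*$ and $K\rho\ge\mathrm{dist}_{w^*}$. Induction along the recursion for $\lambda$ gives $L_i\ge(1-\beta)(1+\beta)^{-2H}\mathrm{dist}_{w^*}(s_i,t_i)$. Commodities that are not single contribute at most $K\Xi$ to $B^*$. Hence
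$$\sum_{i\text{ single}}d_iL_i\ge B^*-O(K\beta HC^*)-K\Xi.$$

*Matrices.* Decompose $f^*$ into simple paths, and apply Lemma 7(b) to every path $P$ of a single commodity. For each run $[j,j']$ of an oriented tree edge $xy$, add $f_P^*\mathbf 1_{g_{j-1}g_{j'}}$ to $X_{xy}$ and subtract it from $X_{yx}$.

By subadditivity and monotonicity of $W$, we may bound the deficits path by path. We allot to $P$ the part $f_P^*\mathbf 1_{e_j}$ of $Y_{x_j}$ if $e_j$ is single, and the part $-f_P^*\mathbf 1_{s_it_i}$ of $Y_{x_0}$. Per unit of flow, the deficits are as follows.

- At a non-leaf node the deficit is zero by the triangle inequality, since outgoing runs are concatenations of incoming ones.
- At $x_j$ it is at most $K\rho(v_{j-1},g_{j-1})+K\rho(v_j,g_j)$ by (6), plus $K\rho_{e_j}$ if $e_j$ is not single.
- At $x_0$ it is at most $K\rho(v_0,g_0)+K\rho(v_q,g_q)$.

Each leaf of a non-single commodity $i$ has deficit at most $Kd_i\rho_i$. Since $\sum_Pf_P^*\rho(P)\le C^*$, the deficits total at most $12K\beta HC^*+2K\Xi$.

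It remains to round the entries toward zero into $\pm Z$. Each index $j$ of a path occurs in runs of at most $2H$ tree edges, and $\sum_j\rho(g_{j-1},g_j)\le2\rho(P)$. So the norms $\|X_{xy}\|$ sum to at most $4HC^*$ over the tree edges. Rounding changes an entry by at most $z_0$ plus $\beta$ times its absolute value. It therefore increases the total deficit by $O(K\beta HC^*+\beta\Lambda)$.

Inserting these estimates into (7), the terms $AB^*$ cancel and the lemma follows. □

### 4.4 A Quasi-Polynomial Time Approximation Scheme

> **Algorithm 1** METRICTAX
>
> 1. Add all fallback edges.
> 2. Among all decompositions and all their labelings, find one of minimum value.
> 3. For each edge $e$, let $\tau_e$ be the largest tax at a leaf holding $e$.
> 4. Return $(1-2/A)\tau$.

**Theorem 10.** *Given a $(K,D)$-metric instance whose latency functions are polynomials of degree at most $p$ with non-negative coefficients, Algorithm 1 deterministically computes $(1+\varepsilon)$-optimal taxes in time*
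$$\exp\big((2^DKp\,\varepsilon^{-1}\log n)^{O(D)}\big).$$

*Proof.* Let $f^*$ be an equilibrium for any admissible taxes. By Lemma 7(a), a random decomposition has $\mathbb E\,\Xi\le4\beta HC^*$. By Lemma 9, the minimum value is therefore at most $(1+O(AK\beta(H+p)))C^*$. Lemma 8 and the choice of $\beta$ give a flow $f$ with
$$C(f)+A\,\Gamma(f,\tau)\le(1+\varepsilon/4)C^*.$$
The returned taxes are admissible. By Lemma 6, each of their equilibria has latency cost at most $(1+\varepsilon/2)(1+\varepsilon/4)C^*\le(1+\varepsilon)C^*$. Taking the infimum over $f^*$ proves the guarantee.

We implement Step 2 by dynamic programming. A possible node $x$ is specified by the shifts and sides on its path from the root, so there are at most $(2/\beta)^{H+1}$ possible nodes. This path determines $I_x$ and $Q_x$. For a leaf, it also determines whether its item is single.

A *state* of $x$ is a choice of $X_{xy}$, $\lambda_{xy}$ and $\lambda_{yx}$, where $y$ is the parent of $x$. The root has one empty state. A state has $\beta^{-O(D)}$ entries, each with $(n/\beta)^{O(1)}$ possible values.

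For every possible node and state, we compute the least contribution of the subtree to (7). At an edge leaf we enumerate $z_x$ and $\tau_x$. At a non-leaf node we enumerate the shift and the states of both children. At each node we retain the choices that satisfy the equations defining the estimates leaving that node. These equations, and the node's terms in (7), depend only on its state and the enumerated data. Since the recursion for the estimates is acyclic, choices that are consistent at all nodes give the true estimates.

The total time is $\exp(\beta^{-O(D)}\log n)$. As $1/\beta=(2^DKp\,\varepsilon^{-1}\log n)^{O(1)}$, the bound follows. □

**Corollary 11.** *Under the assumptions of Theorem 10, let $\mathrm{OPT}_b$ be the optimum over admissible taxes that are positive on at most $b$ edges. Within the same time bound, one can compute admissible taxes that are positive on at most $(1+\varepsilon)b$ edges and whose equilibria all have latency cost at most $(1+\varepsilon)\mathrm{OPT}_b$.*

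*Proof.* We may assume $b\le|E|$. Add to each state the number of leaves with positive tax in the subtree, and allow at most $(1+\varepsilon)b$ such leaves in total. Let $\tau^*$ tax at most $b$ edges. By Lemma 7(a) and Markov's inequality, some decomposition satisfies both
$$\Xi\le12\beta HC^*\qquad\text{and}\qquad\sum_{e:\,\tau_e^*>0}(n_e-1)\le6\beta Hb\le\varepsilon b.$$
The labeling of Lemma 9 is then allowed, and the proof of Theorem 10 applies. □
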